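# Stairs Without a First Step: How Correlated Energies Let SGD Learn from Whitened Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between latent variables can help stochastic gradient descent (SGD) to learn from higher-order cumulants. In existing analyses, however, an anisotropic covariance starts the process, and only a few directions are recovered. We show that on *whitened* data a single number decides whether learning is fast. For every white sub-Gaussian distribution in dimension $d$, a spherical perceptron trained by online SGD finds a visibly non-Gaussian direction from $d\,\mathrm{polylog}\,d$ samples if and only if the fourth cumulant has an eigenvalue of size at least $d/\mathrm{polylog}\,d$. We then consider $d$ uncorrelated latent variables whose variances are correlated at all scales, as in standard models of natural images. A randomly initialised layer trained by SGD with dropout strongly recovers *all* $d$ latent directions from $d\,\mathrm{polylog}\,d$ samples, which is optimal up to logarithms. If the latent variables are made independent and their marginals are kept, SGD needs $d^3/\log^4 d$ samples to find even one.

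## 1 Introduction

Neural networks owe much of their accuracy on images to higher-order cumulants (HOCs), and they begin to use them early in training [1]. Theory suggests that this should be expensive. Online SGD needs about $d^3$ samples to find a direction planted in the fourth cumulant of whitened inputs [2, 3]. Low-degree bounds indicate that every efficient algorithm needs $d^2$, both for this problem and, in the worst case, for independent component analysis (ICA) [4, 5].

Bardone and Goldt [6] proposed that dependence between latent variables resolves this tension. In their mixed cumulant model, correlating the latent variable of a cumulant spike with that of a covariance spike lets SGD weakly recover both in quasi-linear time. As they note, this correlation also exposes the cumulant spike in the covariance. Later work removed that exposure [7] and extended the mechanism to other settings [8, 9]. In each case the covariance still provides the first step of the staircase. This leaves a basic question open:

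> *When can SGD learn efficiently from higher-order cumulants with no help from the mean or the covariance?*

For the algorithm analysed in [6], we answer this question for all sub-Gaussian distributions. Fast learning occurs exactly when **the energies $(u\cdot x)^2$ of an almost extensive number of directions fluctuate together**. When they do so at every scale, SGD learns a complete basis of features.

## 2 Results and insights: an informal overview

### 2.1 The task and the algorithm

We use the discrimination task of [6]. The label $y=\pm1$ is a fair coin. The input is drawn from $\mathbb Q_0=\mathcal N(0,I)$ if $y=-1$, and from a distribution $\mathbb Q$ with mean zero and covariance $I$ if $y=1$. The classes therefore differ only in their HOCs.

A neuron $\sigma(w\cdot x)$ is trained on the correlation loss $1-y\sigma(w\cdot x)$, with a fresh sample at each step:

$$
w_0\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad w_{t+1}=\frac{w_t+\eta\, g(w_t)}{|w_t+\eta\, g(w_t)|},\qquad g(w)=y\,\sigma'(w\cdot x)\,P_wx. \tag{1}
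$$

Here $P_w=I-ww^\top$ and $\eta=\delta/d$. The population loss is $1-F(w)$, where

$$
F(w)=\tfrac12\big(\mathbb E_{\mathbb Q}\,\sigma(w\cdot x)-\mathbb E\,\sigma(z)\big),\qquad z\sim\mathcal N(0,1),
$$

is the neuron's advantage over chance.

### 2.2 One number decides whether learning is fast

Define the **energy correlation** of $\mathbb Q$ by

$$
\omega=\frac1d\,\sup\big\{\mathrm{Var}_{\mathbb Q}(x^\top Ax):\ A=A^\top,\ \|A\|_F=1\big\}. \tag{2}
$$

Equivalently, $d\omega-2$ is the top eigenvalue of the fourth cumulant acting on symmetric matrices. A single cumulant spike, or $d$ independent sources, gives $\omega=O(1/d)$.

Theorem 1 shows that SGD reaches an advantage $1/\mathrm{polylog}\,d$ in quasi-linear time if and only if $\omega\ge1/\mathrm{polylog}\,d$. No planted structure is assumed. In particular, when $\omega$ is small, no cumulant of any other order can make up for it.

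### 2.3 Multiscale dependence makes every feature easy

To study the recovery of features, we use the **scale-mixture model**

$$
x=\sum_{i=1}^d\sqrt{\tau_i}\,z_i\,u_i. \tag{3}
$$

The $u_i$ form an unknown orthonormal basis, and the $z_i$ are independent standard Gaussians. The vector of variances $\tau$ is independent of the $z_i$, unobserved, and redrawn for each sample. Its entries are identically distributed in $[0,K]$, with mean one.

These inputs are exactly white and have no odd cumulants. Models of this form, with variances coupled across positions and scales, are a standard description of the wavelet coefficients of images [10].

Theorem 2 shows that if $\tau$ is correlated at all scales, one quasi-linear stream of samples suffices to learn every $u_i$. Proposition 3 shows that the speed-up is due to the dependence alone.

| Whitened data | Negative result | Positive result |
|---|---|---|
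| Any sub-Gaussian law | nothing learnt if $n\ll d\,\omega^{-1/4}$ | advantage $\omega^4$ at $n=d\,\omega^{-7}$, if $\omega\ge d^{-1/11}$ |
| Independent variances | no $u_i$ if $n\ll d^3$ | |
| Power-law correlations, exponent $\gamma<1/34$ | no $u_i$ if $n\ll d^{1+2\gamma}$ | all $u_i$ at $n=d^{1+34\gamma}$ |
| Logarithmic correlations | not all $u_i$ if $n\le d/2$ | **all $u_i$ at $n=d$** |

*Table 1. Summary of the results, up to logarithmic factors.*

## 3 Rigorous analysis of the perceptron: the energy correlation

We begin with a heuristic, which the proofs do not use. Put $\psi(q)=\mathbb E\,\sigma(\sqrt q\,z)$ and $p_i=(u_i\cdot w)^2$. In model (3), gradient flow is a replicator equation:

$$
\dot p_i=2p_i\Big(f_i-\sum_jp_jf_j\Big),\qquad f_i=\mathrm{Cov}\big(\psi'(p\cdot\tau),\tau_i\big)\approx\psi''(1)\,\big(\mathrm{Cov}(\tau)\,p\big)_i .
$$

At initialisation $p_i\approx1/d$, so an eigenvalue $\lambda$ of $\mathrm{Cov}(\tau)$ produces an instability with rate of order $\lambda/d$. Independent variances give rate $1/d$. If half of the latent variables share a common scale, the rate is of order one, and the weight quickly moves into or out of their span. Correlations at the next scale then split the chosen subspace again, and so on until one direction remains.

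**Assumption 1 (data).** Under $\mathbb Q$, $\mathbb Ex=0$, $\mathbb Exx^\top=I$, and $\mathbb Ee^{a\cdot x}\le e^{K|a|^2/2}$ for all $a\in\mathbb R^d$.

**Assumption 2 (activation).** The function $\sigma$ is smooth, each of its derivatives of order at least one is bounded, and $\psi''>0$ on $[0,\infty)$.

Model (3) satisfies Assumption 1. The usual ICA contrast $\sigma=-\log\cosh$ satisfies Assumption 2, as one sees by differentiating $\psi'(q)=-\frac12\mathbb E\,\mathrm{sech}^2(\sqrt q z)$. So does a softplus unit with negative output weight.

Throughout, both assumptions hold, $d$ is large, and $c,C,\delta_0$ are positive constants that depend only on $K$ and $\sigma$. All proofs are in Appendix A.

### 3.1 Learning a single direction from arbitrary data

**Theorem 1 (criterion for fast learning).**

**(a)** *Let $\delta\le\delta_0$ and $n\le c\,d\,(\omega\log d)^{-1/4}$. For every fixed unit vector $v$, with probability at least $1-e^{-c\sqrt d}$,*

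$$
\max_{t\le n}|v\cdot w_t|\le C(\omega\log d)^{1/4},\qquad \max_{t\le n}|F(w_t)|\le C(\omega\log d)^{1/2}.
$$

**(b)** *Let $\omega\ge d^{-1/11}$, $T=\omega^{-1}\log^2d$, $\delta=T^{-6}$ and $n=\lceil dT^7\rceil$. With probability $1-o(1)$,*

$$
F(w_n)\ge\tfrac12T^{-4}.
$$

*If $|x|^2/d$ has standard deviation at most $c\omega$ under $\mathbb Q$, then also $F(w_n)-F(w_0)\ge T^{-4}$ with probability $1-o(1)$.*

*Consequently, for a sequence of distributions the following are equivalent:*

1. *$\omega\ge(\log d)^{-A}$ for some constant $A$ and all large $d$.*
2. *For some constant $A'$ and step sizes $\delta\le\delta_0$, SGD reaches $F\ge(\log d)^{-A'}$ within $d(\log d)^{A'}$ steps, with probability tending to one.*

When the norm of the input fluctuates strongly, a random neuron already beats chance. The second claim in (b) shows that otherwise, for instance on normalised inputs, the advantage is gained through training. The failure probability in (a) is small enough to cover polynomially many neurons at once.

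### 3.2 Learning all directions

For a probability vector $p$, write $\mathrm{Var}_p(h)=\frac12\sum_{i,j}p_ip_j(h_i-h_j)^2$. For $\kappa\in(0,1]$, call $\tau$ **$\kappa$-multiscale** if for every $p$ there is $h\in[0,1]^d$ such that

$$
\mathrm{Cov}(\tau)\succeq\kappa\,hh^\top,\qquad \mathrm{Var}_p(h)\ge\tfrac1{100}\big(1-\max_ip_i\big). \tag{4}
$$

However the neuron spreads its weight, some collective fluctuation of the variances then separates one part of that weight from the rest.

Our examples have the form

$$
\tau_i=1+\tfrac12\tanh\xi_i, \tag{5}
$$

where $\xi$ is a centred Gaussian vector with unit variances. They all have the same marginals.

- **Cascade.** Let $d$ be a power of two and $\xi_i=\sum_{B\ni i}c_Bz_B$. The sum runs over dyadic blocks, the $z_B$ are independent standard Gaussians, and $c_B^2\propto|B|^{-\gamma}$. We may take $\kappa=c/\log d$ if $\gamma=0$, and $\kappa=c_\gamma d^{-\gamma}$ if $0<\gamma<1$.
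- **Free field.** Index the latent variables by a $\sqrt d\times\sqrt d$ torus with graph Laplacian $\mathsf L$, and let $\mathrm{Cov}(\xi)\propto(\mathsf L+I/d)^{-1}$. We may take $\kappa=c/\log d$.

In both examples, the law of $\tau$ is invariant under a transitive group of permutations.

**Theorem 2 (strong recovery).** *Consider model (3) with $\kappa$-multiscale variances. Let $\zeta\in(0,\frac14]$ and $L=\log d/(\kappa\zeta)$, and suppose $L^{34}\le d$. Set $\delta=L^{-18}$ and $n_0=\lceil dL^{34}\rceil$.*

**(a) One neuron.** *From any starting point, with probability at least $1-d^{-2}$,*

$$
\max_i(u_i\cdot w_t)^2\ge1-\zeta\qquad\text{for all }n_0\le t\le d^3.
$$

**(b) One layer.** *Suppose that the law of $\tau$ is invariant under a transitive group of permutations. Train the network $\sum_j\sigma(w^j\cdot x)$, with $\lceil Cd\log d\rceil$ independently and uniformly initialised neurons, on one shared stream of samples. Use dropout: at each step, each neuron independently makes the update (1) with probability $\rho=(\log d)^{-3}$, and otherwise stays put. After $n=\lceil2n_0/\rho\rceil$ samples, with probability $1-o(1)$,*

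$$
\min_{i\le d}\ \max_j\ (u_i\cdot w^j_n)^2\ge1-\zeta .
$$

For the free field and the cascade with $\gamma=0$, take $\zeta=1/\log d$. The whole basis is then recovered with vanishing error from $d\,\mathrm{polylog}\,d$ samples.

No method can do this with $d/2$ samples. Some $u_i$ then has at least half of its squared norm outside the span of the samples. If the basis is uniformly random, the direction of that component is uniform given the data.

**Proposition 3 (short-range dependence is slow).** *In model (3) with variances (5), let $\chi=\max_i\sum_j|\mathrm{Cov}(\xi_i,\xi_j)|$. For every $\delta\le1$ and $n\le c\,d^3/(\chi^2\log^4d)$, with probability at least $1-Cd^{-7}$,*

$$
\max_{t\le n}\max_i|u_i\cdot w_t|\le\frac{20\log d}{\sqrt d}.
$$

Independent latent variables have $\chi=1$. The cascade has $\chi=O(d^{1-\gamma})$ for $0<\gamma<1$. For small $\gamma$, its sample complexity is therefore $d^{1+\Theta(\gamma)}$, which corresponds to no integer information exponent.

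## 4 Discussion: hierarchies of scales and hierarchies of cumulants

### 4.1 Relation to the staircase phenomenon

In the staircases of [6, 11], an easy direction is learnt first and lowers the cost of a harder one. In model (3) with a transitive symmetry, all the latent directions are equally hard. The easy objects are *subspaces* of large dimension, so the steps are indexed by scale rather than by the order of a cumulant.

The closest result is that of Conde Mendes et al. [7], who also study dependent but uncorrelated latent variables. They prove that population gradient flow weakly recovers two spikes, one of which is present in the covariance. Ricci, Merger and Goldt [9] obtain quasi-linear weak recovery from a power-law covariance spectrum. Theorem 2 needs no signal in the covariance, and it gives strong recovery of $d$ directions.

### 4.2 Further related work

**Sources with dependent variances.** Such sources are classical in blind source separation [12, 13], where the theory concerns fixed dimension. Bi et al. [14] recently showed that $d\log d$ samples suffice when the variances change across suitably designed, *observed* environments. The covariance of each environment then reveals the sources. Our variances are hidden and change with every sample.

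**Typical projections.** Random projections of high-dimensional data are close to Gaussian under weak conditions [15]. The quantity $d\omega$ is the constant in the second-order correlation condition of Bobkov, Chistyakov and Götze [16], who use it to sharpen that approximation. Theorem 1 shows that it also decides whether *training* can leave the Gaussian regime.

**Proof techniques.** Our escape lemma adapts the "improve or localise" and two-trajectory arguments of Jin et al. [17]. The coupling by change of measure follows Arnaudon, Thalmaier and Wang [18], with the Gaussian class supplying the noise. The proof of Theorem 2(b) is inspired by Neveu's martingale proof of hypercontractivity [19].

## 5 Concluding perspectives

Dependence between latent variables can make HOCs easy to learn with no help from lower-order statistics. For a perceptron on whitened data, the energy correlation identifies exactly when this happens.

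Several questions remain. The powers of $\log d$ in our upper bounds are large and have not been optimised. We expect, but have not proved, that $d^{1+2\gamma}$ is the true rate for the cascade. As in [6], the theory uses the correlation loss and does not train a second layer, so the neurons do not interact. Whether $\omega$ also governs networks with interacting neurons is open.

## A Dynamical analysis

### A.1 Conventions and standard tools

A quantity is *negligible* if it is uniformly smaller than every power of $1/d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Unmarked matrix norms are operator norms.

Write $q=|x|^2/d$. Averaging the bound in Assumption 1 over Gaussian $a$ gives $\mathbb Ee^{\lambda|x|^2}\le(1-2K\lambda)^{-d/2}$ for $0\le\lambda<1/(2K)$. Hence $\mathbb Ee^{Cq}=O(1)$. Moreover, for some constant $R\ge2$, the event $\mathcal E=\{q\le R^2\}$ fails with probability at most $e^{-d}$ in each class. The *truncated chain* skips samples outside $\mathcal E$. It agrees with (1) for $d^3$ steps w.o.p.

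Diagonalising $A$ gives $\|x^\top Ax\|_{L^4}\le C\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm. The variances in (2), summed over an orthonormal basis of symmetric matrices, equal $\mathbb E|x|^4-d\ge d^2-d$. Thus

$$
1/d\le\omega\le C,\qquad \theta^2:=\mathrm{Var}_{\mathbb Q}(q)\le\omega .
$$

The Euclidean derivatives of $F$ of each fixed positive order are bounded in operator norm. Its spherical gradient and Hessian are

$$
b(w)=\nabla F-(w\cdot\nabla F)w=\mathbb E\,g(w),\qquad H(w)=P_w\nabla^2F\,P_w-(w\cdot\nabla F)P_w .
$$

Gaussian integration by parts gives $\psi'(q)=\frac12\mathbb E\sigma''(\sqrt qz)$ and $\psi''(q)=\frac14\mathbb E\sigma''''(\sqrt qz)$. Both are bounded.

Besides the Gaussian and spherical Poincaré inequalities, we use three standard facts.

- **(F1)** If a subset of $\mathbb S^{d-1}$ has measure at least $\frac12$, its $r$-neighbourhood has measure at least $1-2e^{-cdr^2}$.
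- **(F2)** A Euclidean martingale started at zero, with increments bounded by $a_s$, satisfies $\mathbb P(\max_t|M_t|\ge r)\le2\exp(-r^2/(2\sum_s a_s^2))$ [20].
- **(F3)** For $w\sim\mathcal N(0,I/d)$ and a smooth map $M$ into symmetric $d\times d$ matrices,
$$
\mathbb E\|M-\mathbb EM\|\le C\sqrt{\frac{\log d}{d}}\;\mathbb E\Big\|\sum_i(\partial_iM)^2\Big\|^{1/2}.
$$

Fact (F3) combines two results. The first is the inequality $\mathbb E\|M-\mathbb EM\|\le\frac\pi2\mathbb E\|\sum_iw_i'\,\partial_iM(w)\|$, with $w'$ an independent copy of $w$ [21]. The second is $\mathbb E\|\sum_iz_iA_i\|\le\sqrt{2\log(2d)}\,\|\sum_iA_i^2\|^{1/2}$ [22].

### A.2 Proof of Theorem 1(a)

Put $\varepsilon=\sqrt{\omega\log d}$. We may assume $\varepsilon\le1$, since otherwise the claim is trivial. The idea is that SGD compresses volume too slowly to reach an exponentially small set.

Call a smooth function $\phi$ *tame* if $|\phi^{(k)}(s)|\le C_ke^{C_k|s|}$ for each $k\ge0$, with constants independent of $d$.

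**Lemma 4 (flatness).** *Suppose that $\phi=\Phi(\cdot,1)$ is tame, and that*
$$
|\partial_s^k(\Phi(s,q)-\phi(s))|\le C|q-1|e^{C|s|}\qquad\text{for }k\le3.
$$
*Let $G(w)=\mathbb E_{\mathbb Q}\Phi(w\cdot x,q)$, and let $\bar G$ be its mean on the sphere. Then $|\bar G-\mathbb E\phi(z)|\le C\varepsilon$. Moreover, $|G-\bar G|\le C\varepsilon^{3/2}$ outside a set of measure $2e^{-cd\varepsilon}$.*

*Proof.* Write $\langle\cdot\rangle=\mathbb E_{\mathbb Q}-\mathbb E_{\mathbb Q_0}$, and let $w\sim\mathcal N(0,I/d)$. We first show that, for every tame $\phi$,

$$
\mathbb E_w\langle\phi(w\cdot x)\rangle^2\le C\omega,\qquad \mathbb E_w|\langle\phi(w\cdot x)x\rangle|^2\le C\omega,\qquad \mathbb E_w\|\langle\phi(w\cdot x)xx^\top\rangle\|\le C\varepsilon. \tag{6}
$$

Averaging over $w$ replaces $\phi(w\cdot x)$ by $a(q)=\mathbb E\phi(\sqrt qz)$, and $|a(q)-a(1)|\le C|q-1|e^{Cq}$. The brackets $\langle1\rangle$, $\langle x\rangle$ and $\langle xx^\top\rangle$ vanish, and $\|q-1\|_{L^2}\le C\sqrt\omega$ in both classes. By Hölder's inequality, the three brackets in (6) therefore have means of norm $O(\sqrt\omega)$.

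We turn to their fluctuations. For a scalar function $Z$ of $x$, duality in (2) gives $\|\mathbb E[Z(xx^\top-I)]\|_F\le\sqrt{2d\omega}\,\|Z\|_{L^2}$ in both classes. Hence

$$
\|\langle Zxx^\top\rangle\|_F^2\le Cd\omega\,(\mathbb E_{\mathbb Q}Z^2+\mathbb E_{\mathbb Q_0}Z^2)+2d\langle Z\rangle^2. \tag{7}
$$

By the Poincaré inequality, the first bracket has variance at most $C/d$. This proves the first bound in (6).

The second bracket has total variance at most $d^{-1}\mathbb E_w\|\langle\phi'(w\cdot x)xx^\top\rangle\|_F^2$. This is $O(\omega)$, by (7) and the first bound applied to $\phi'$.

Call the third bracket $M(w)$. For every unit vector $v$, (7) gives

$$
\sum_i|\partial_iM\,v|^2=\|\langle\phi'(w\cdot x)(v\cdot x)xx^\top\rangle\|_F^2\le Cd\omega e^{C|w|^2}+2d\,|\langle\phi'(w\cdot x)x\rangle|^2 .
$$

The right side does not depend on $v$, and its mean is $O(d\omega)$ by the second bound. Now (F3) completes the proof of (6). Replacing $w$ by $w/|w|$ changes each bracket by $O(d^{-1/2})$ in $L^2$, so (6) also holds for uniform $w$.

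On the sphere,
$$
G=\mathbb E\phi(z)+\langle\phi(w\cdot x)\rangle+\mathbb E_{\mathbb Q}[\Phi(w\cdot x,q)-\phi(w\cdot x)].
$$
The last term and its first two derivatives are uniformly $O(\sqrt\omega)$. Apply (6) to $\phi$, $\phi'$ and $\phi''$. We find that $G-\mathbb E\phi(z)$ and the spherical gradient of $G$ are $O(\varepsilon)$ in $L^2$, and that the spherical Hessian is $O(\varepsilon)$ in $L^1$. This proves the claim about $\bar G$, and it gives $\mathrm{Var}(G)\le C\varepsilon^2/d$.

By Markov's inequality, there is a set of measure at least $\frac12$ on which $|G-\bar G|\le C\varepsilon/\sqrt d$ and both derivatives are at most $C\varepsilon$. Third derivatives of $G$ along geodesics are bounded. Within distance $r$ of this set, therefore,

$$
|G-\bar G|\le C\big(\varepsilon/\sqrt d+\varepsilon r+\varepsilon r^2+r^3\big).
$$

Take $r=\sqrt\varepsilon$ and apply (F1). ∎

**Lemma 5 (change of volume).** *Let $\delta\le\delta_0$, and fix a sample $(x,+1)$. One step of the truncated chain sends the uniform measure to a measure with density $1+\delta\Phi(w\cdot x,q)$. The function $\Phi$ satisfies the hypotheses of Lemma 4, with constants independent of $\delta$.*

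*Proof.* Suppose $q\le R^2$, and put $s=w\cdot x$. The update sends $s$ to $S$ and multiplies the component of $w$ orthogonal to $x$ by $m$, where

$$
S=\frac{s+\delta\sigma'(s)(q-s^2/d)}{N},\qquad m=\frac{1-\eta s\sigma'(s)}{N},\qquad N^2=1+\eta\delta\,\sigma'(s)^2(q-s^2/d).
$$

Consider these formulas on the rectangle $|s|\le3R\sqrt d$, $0\le q\le R^2$. There, each partial derivative of fixed order, including order zero, is:

- $O(\eta\delta)$ for $N-1$;
- $O(\delta)$ for $S-s$;
- $O(\delta(1+|s|))$ for $d\log m$.

For small $\delta_0$, it follows that $S$ is increasing in $s$ and $m>0$. Also, $S$ fixes $s=\pm|x|$.

Under the uniform measure, $s$ has density proportional to $(|x|^2-s^2)^{(d-3)/2}$. Since $|x|^2-S^2=m^2(|x|^2-s^2)$, the new density at the image point is $m^{-(d-3)}/\partial_sS$.

Composing with the inverse of $S$ gives a function $J(s,q)$ on $|s|\le2R\sqrt d$. By the bounds above, each partial derivative of $J-1$ is $O(\delta e^{C|s|})$. Let $\Phi$ be $(J-1)/\delta$ times a smooth cutoff that equals one for $|s|\le R\sqrt d$ and vanishes for $|s|\ge2R\sqrt d$. For $q>R^2$ set $\Phi=0$. This respects the hypotheses, because then $q-1\ge3$. ∎

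We now prove Theorem 1(a). Steps with $y=-1$ preserve the uniform measure, by rotation invariance. One full step of the truncated chain thus sends the density $1$ to $1+\frac\delta2G$. Here $G$ is bounded, satisfies Lemma 4, and has $\bar G=0$ by conservation of mass.

Apply Lemma 4 also to $\Phi(s,q)=\sigma(s)$. The set

$$
\mathcal B=\{G>C\varepsilon^{3/2}\}\cup\{|F|>C\varepsilon\}\cup\{|v\cdot w|>\sqrt\varepsilon\}
$$

then has measure at most $6e^{-cd\varepsilon}$.

Kill the chain when it enters $\mathcal B$. The evolution of densities is linear and positive. By induction, the density of the surviving chain at time $t$ is at most $(1+C\delta\varepsilon^{3/2})^t$. One further step multiplies this bound by at most $C$, even inside $\mathcal B$. The probability of entering $\mathcal B$ by time $n$ is therefore at most

$$
C(n+1)\exp\big(Cn\delta\varepsilon^{3/2}-cd\varepsilon\big).
$$

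For $n\le c'd/\sqrt\varepsilon$ with $c'$ small, the exponent is at most $-cd\varepsilon/2$. Since $d\varepsilon\ge\sqrt d$, and truncation costs at most $ne^{-d}$, the claim follows. ∎

### A.3 Escaping saddles

Consider one step from each of two points $w$ and $\tilde w=w+\Delta$, using the same sample. Write $g,\tilde g$ for the stochastic gradients, and use the subscript $+$ for updated values. The variable $Z=1+|w\cdot x|+|\Delta\cdot x|/|\Delta|$ is sub-Gaussian. On $\mathcal E$,

$$
|g|\le C\sqrt d,\qquad w_+=w+\eta g+O(\eta\delta), \tag{8}
$$

$$
|\tilde g-g|\le C\sqrt d\,Z|\Delta|,\qquad |\Delta\cdot(\tilde g-g)|\le CZ^2|\Delta|^2,\qquad \Delta_+=\Delta+\eta(\tilde g-g)+O(\eta\delta Z|\Delta|). \tag{9}
$$

To check these, write $g=y\sigma'(w\cdot x)x-y\sigma'(w\cdot x)(w\cdot x)w$. Between $w$ and $\tilde w$, the coefficient of $x$ changes by at most $CZ|\Delta|$, and the second term changes by at most $CZ^2|\Delta|$. These two bounds hold for all $x$, and $Z\le C\sqrt d$ on $\mathcal E$.

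Next, $w_+=(1-\nu)(w+\eta g)$ with $\nu=1-(1+\eta^2|g|^2)^{-1/2}$. On $\mathcal E$ we have $\nu\le C\eta\delta$ and
$$
|\tilde\nu-\nu|\le\eta^2|\tilde g-g|\,(|g|+|\tilde g|)\le C\eta\delta Z|\Delta|.
$$
This proves (8) and (9). The same argument shows that (9) survives if a vector of norm $O(|\Delta|)$, orthogonal to $\tilde w$, is added to $\tilde g$.

**Lemma 6 (nearby starting points).** *Let $1/d\le\delta\le(\log d)^{-6}$, $n\le d^3$ and $|w_0-\tilde w_0|=O(\eta\sqrt d)$. Let $f,\tilde f$ be $[0,1]$-valued functions of a path of length $n$. Suppose that $\tilde f(\tilde\pi)\ge f(\pi)$ whenever $\max_t|\pi_t-\tilde\pi_t|\le2|w_0-\tilde w_0|$. Then, up to a negligible additive error,*
$$
\mathbb E_{\tilde w_0}\tilde f\ge\tfrac12\,\mathbb E_{w_0}f .
$$

*Proof.* Drive $w_t$ by the samples $(x,y)$. Drive $\tilde w_t$ by the modified samples $(x+h,y)$, where

$$
h=\Gamma\,\mathbf 1_{y=-1}\,\sigma'(\tilde w\cdot x)\,P_{\tilde w}\Delta
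$$

and $\Gamma$ is a large constant. Set $h=0$ from the first time that $|\Delta_t|>2e^{-\eta t}|\Delta_0|$.

*The paths stay close.* Since $h\perp\tilde w$, the modification adds $-\Gamma\mathbf 1_{y=-1}\sigma'(\tilde w\cdot x)^2P_{\tilde w}\Delta$ to $\tilde g$. The map $b$ is Lipschitz, and $|P_{\tilde w}\Delta|^2\ge\frac34|\Delta|^2$ for $|\Delta|\le1$. For large $\Gamma$, before the stopping time,

$$
\mathbb E\,\Delta\cdot(\tilde g-g)\le\big(C-\tfrac38\Gamma\,\mathbb E\sigma'(z)^2\big)|\Delta|^2\le-2|\Delta|^2 .
$$

Let $X=(|\Delta_+|^2/|\Delta|^2-1)\mathbf 1_{\mathcal E}$. By (9), on $\mathcal E$ we have $X=2\eta\,\Delta\cdot(\tilde g-g)/|\Delta|^2+O(\eta\delta Z^2)$. Thus $|X|\le C\eta Z^2$ and $\mathbb EX\le-3\eta$. For $k=\log^2d$,

$$
\mathbb Ee^{kX}\le1-3k\eta+Ck^2\eta^2\le e^{-2k\eta}.
$$

So the stopped process $(e^{\eta t}|\Delta_t|)^{2k}$, set to zero once $\mathcal E$ fails, is a supermartingale. The stopping time occurs by time $n$ with probability at most $4^{-k}+ne^{-d}$, which is negligible.

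*The modification is cheap.* Condition on the past, on $y=-1$ and on $\tilde w\cdot x$. Then $h$ is fixed, and $P_{\tilde w}x$ is standard Gaussian on $\tilde w^\perp$. Hence, after reweighting by

$$
W=\exp\Big(-\sum_t\big(h_t\cdot x_t+\tfrac12|h_t|^2\big)\Big),
$$

the modified samples have the original law. By construction, $\sum_t|h_t|^2\le C|\Delta_0|^2/\eta\le C\delta$. It follows that $\mathbb P(W<\frac12)\le e^{-c/\delta}$, which is negligible.

Finally, $\mathbb E_{\tilde w_0}\tilde f=\mathbb E[W\tilde f(\tilde w_\cdot)]$, and $W\tilde f(\tilde w_\cdot)\ge\frac12f(w_\cdot)$ w.o.p. ∎

**Lemma 7 (escape).** *Let $T\ge20\log d$, $\beta=20T^{-1}\log d$, $1/d\le\delta\le T^{-6}$ and $n=\lceil T/\eta\rceil$. From any $w_0$, the following hold with probability at least $1-d^{-4}$.*

1. *$F(w_t)\ge F(w_0)-T^{-4}$ for all $t\le n$.*
2. *If $|b(w_0)|\ge\beta$ or $\lambda_{\max}(H(w_0))\ge\beta$, then $F(w_n)\ge F(w_0)+T^{-4}$.*

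*Proof.* **Moving improves the loss.** By (8), $F(w_+)=F(w)+\eta\,b\cdot g+O(\eta\delta)$ on $\mathcal E$. The variable $b\cdot g$ is sub-Gaussian with mean $|b|^2$. Restricting to $\mathcal E$ changes conditional means negligibly. Azuma's inequality and (F2) give, w.o.p. and for all $t\le n$,

$$
F(w_t)-F(w_0)=\eta\sum_{s<t}|b(w_s)|^2+O\big(\delta T+\sqrt{\eta T}\log d\big), \tag{10}
$$

$$
w_t-w_0=\eta\sum_{s<t}b(w_s)+O\big(\delta T+\sqrt{\delta T}\log d\big). \tag{11}
$$

Since $d\ge T^6$, the errors are $o(T^{-4})$ and $o(T^{-1})$ respectively. This proves claim 1.

Let $r=c_0/T$, where $c_0$ is a small constant. Suppose the path leaves the ball of radius $r/2$ around $w_0$. Then (11) gives $\eta\sum_s|b(w_s)|\ge r/4$, and Cauchy–Schwarz gives $\eta\sum_s|b(w_s)|^2\ge cT^{-3}$. Claim 2 follows from (10). It remains to show that the path leaves this ball.

**Large gradient.** Suppose $|b(w_0)|\ge\beta$. Inside the ball, the component of $b$ along $b(w_0)$ is at least $\beta/2$. If the path stayed inside, (11) would give a displacement of at least $\beta T/2-o(1)>2$, which is impossible.

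**Unstable direction.** Suppose $H=H(w_0)$ has top eigenvalue $\lambda\ge\beta$, with unit eigenvector $e$. Using the same samples, run SGD from each of the points

$$
\cos(j\eta d^{-5})\,w_0+\sin(j\eta d^{-5})\,e,\qquad 1\le j\le d^5 .
$$

Let $A_j$ be the event that path $j$ stays within $r$ of $w_0$ up to time $n$. We claim that $\mathbb P(A_i\cap A_j)$ is negligible for $i\ne j$.

Let $\Delta_t$ be the difference of the two paths, and put $Y_t=P_{w_0}\Delta_t$. Then $Y_0$ is parallel to $e$, and $|Y_0|\ge\frac12d^{-7}$.

The vector $\Delta_t$ is orthogonal to the sum of the two iterates. So while both paths are within $r$ of $w_0$, we have $|\Delta_t\cdot w_0|\le r|\Delta_t|$ and $|\Delta_t|\le2|Y_t|$. W.o.p. every sample satisfies $\mathcal E$ and $Z\le\log d$. Discarding the other samples changes the conditional mean of $\tilde g-g$ by a negligible multiple of $|\Delta_t|$. Using (9) and a Taylor expansion of $b$, we obtain

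$$
Y_{t+1}=(I+\eta H)Y_t+\Xi_t+O\big(\eta(r+\delta\log d)|Y_t|\big).
$$

Here the $\Xi_t$ are martingale differences with $|\Xi_t|\le C\eta\sqrt d\,\log d\,|Y_t|$.

Put $\mu=1+\eta\lambda=\|I+\eta H\|$. Stop when either path leaves the ball of radius $r$, or when $|Y_t|>2\mu^t|Y_0|$. Unroll the recursion, and apply (F2) for each $t$ to the stopped sum $\sum_{s<t}(I+\eta H)^{t-1-s}\Xi_s$. W.o.p., up to and including the stopping time,

$$
|Y_t-\mu^tY_0|\le C\mu^t|Y_0|\big(rT+\delta T\log d+\sqrt{\delta T}\log^2d\big)\le\tfrac12\mu^t|Y_0|,
$$

provided $c_0$ is small. The second stopping condition is therefore never met. If both paths stayed in the ball, we would have $|Y_n|\ge\frac14d^{-7}e^{\lambda T/2}\ge\frac14d^3$, which is impossible. This proves the claim.

By Bonferroni's inequality, $\sum_j\mathbb P(A_j)\le2$. Let $p_*$ be the probability that the path from $w_0$ stays within $r/2$ of $w_0$. Lemma 6 gives $\mathbb P(A_j)\ge p_*/2$ for every $j$, up to a negligible error. Hence $p_*\le5d^{-5}$. ∎

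### A.4 Proof of Theorem 1(b)

Write $w_0=w/|w|$ with $w\sim\mathcal N(0,I/d)$. Then $\mathbb EF(w)=\frac12(\mathbb E\psi(q)-\psi(1))$. The function $\psi$ is convex, and strongly convex on $[0,R^2]$, so this mean is at least $c\theta^2$ up to a negligible error. Since $F$ is Lipschitz, with probability $1-o(1)$,

$$
F(w_0)\ge c\theta^2-d^{-1/2}\log d. \tag{12}
$$

Note that $T^{-4}\ge d^{-2/5}$. Let $c_1$ be a small constant. If $\theta>c_1\omega$, then (12) gives $F(w_0)\ge2T^{-4}$, and claim 1 of Lemma 7 finishes the proof.

Suppose now that $\theta\le c_1\omega$. We show that $H(w_0)$ has an eigenvalue of order $\omega$.

**Choosing a quadratic form.** By (2), there is a symmetric $A$ with $\|A\|_F^2=d$ such that $x^\top Ax/d$ has standard deviation $\sqrt\omega$. We modify it in two ways.

- Remove the eigenvalues of modulus above $C_1/\sqrt\omega$. The removed part has nuclear norm at most $d\sqrt\omega/C_1$. For large $C_1$, this changes the standard deviation by at most $\sqrt\omega/4$.
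- Subtract a multiple of $I$ to make the trace zero. This changes the standard deviation by at most $\theta\le\sqrt\omega/4$.

The result is a symmetric traceless matrix $B$ with

$$
a:=\|B\|_F^2/d\le1,\qquad \|B\|^2\le C/\omega,\qquad \mathbb E_{\mathbb Q}(x^\top Bx/d)^2\ge\omega/4 .
$$

**The curvature along $Bw$.** Define

$$
N(w)=\mathbb E_{\mathbb Q}\big[\sigma''(w\cdot x)(w\cdot Bx)^2-a\,\sigma'(w\cdot x)(w\cdot x)\big].
$$

Given $x$, the pair $(w\cdot x,\,w\cdot Bx)$ is Gaussian, with variances $q$ and $|Bx|^2/d$ and covariance $x^\top Bx/d$. Integration by parts gives

$$
\mathbb EN(w)=\mathbb E_{\mathbb Q}\Big[4\psi''(q)\,(x^\top Bx/d)^2+2\psi'(q)\big(|Bx|^2/d-aq\big)\Big].
$$

The first term contributes at least $c\omega$. The variable $|Bx|^2/d-aq$ has mean zero and bounded variance, so the second term contributes $O(\theta)$. For small $c_1$, we get $\mathbb EN(w)\ge c\omega/2$.

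The gradients of $N(w)$, $|Bw|^2$ and $w\cdot Bw$ are at most $C(1+|w|^2)/\omega$. By the Poincaré and Chebyshev inequalities, their values at $w_0$ differ from their Gaussian means by $O(\log d/(\omega\sqrt d))=o(\omega)$, with probability $1-o(1)$. The last two means are $a$ and $0$.

For $e=P_{w_0}Bw_0$, it follows that $|e|^2=a+o(\omega)\le2$ and

$$
2\,e^\top H(w_0)e=N(w_0)+o(\omega)\ge c\omega/4 .
$$

Thus $\lambda_{\max}(H(w_0))\ge20\omega/\log d=\beta$. Lemma 7 gives $F(w_n)-F(w_0)\ge T^{-4}$, and (12) then gives $F(w_n)\ge\frac12T^{-4}$.

**The equivalence.** Part (b) shows that statement 1 implies statement 2. Conversely, suppose statement 2 holds. Part (a) forces either $c(\omega\log d)^{-1/4}\le(\log d)^{A'}$ or $C(\omega\log d)^{1/2}\ge(\log d)^{-A'}$. Each implies statement 1. ∎

### A.5 Properties of the scale-mixture model

From now on we use coordinates in the basis $(u_i)$. Put $p_i=w_i^2$ and $m(w)=1-\max_ip_i$. Then

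$$
F(w)=\tfrac12\big(\mathbb E\psi(p\cdot\tau)-\psi(1)\big),\qquad \partial_iF=w_i\,\mathbb E[\psi'(p\cdot\tau)\tau_i].
$$

Let $D(w)=F(u_1)-F(w)$.

**Lemma 8 (landscape).** *If $\tau$ is $\kappa$-multiscale, then for every unit vector $w$,*

$$
c\kappa\,m(w)\le D(w)\le C\,m(w),\qquad \max\big\{|b(w)|,\ \lambda_{\max}(H(w))\big\}\ge c\kappa\,m(w)^{3/2}.
$$

*Proof.* The $\tau_i$ have the same law, so $2D=\mathbb E[\sum_ip_i\psi(\tau_i)-\psi(p\cdot\tau)]$. Since $c\le\psi''\le C$ on $[0,K]$, this is within constant factors of $\mathbb E\,\mathrm{Var}_p(\tau)$. That quantity is at most $C\sum_{i\ne j}p_ip_j\le2Cm$. With $h$ as in (4), it is at least $\kappa\mathrm{Var}_p(h)\ge\kappa m/100$.

For the second claim, assume $m>0$. Put
$$
s^2=\mathrm{Var}_p(h),\qquad a_i=(h_i-p\cdot h)/s,\qquad e_i=w_ia_i .
$$
Then $e$ is a unit tangent vector, and $|a_i|\le1/s$.

Along the geodesic from $w$ in direction $e$, the first two derivatives of $p_i$ are $2p_ia_i$ and $2p_i(a_i^2-1)$. Therefore

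$$
e^\top He=2\,\mathbb E\Big[\psi''(p\cdot\tau)\Big(\sum_ip_ia_i\tau_i\Big)^2\Big]+b\cdot e',\qquad e'_i=w_i(a_i^2-1),
$$

where we used $e'\perp w$.

By (4), the first term is at least $c\kappa(\sum_ip_ia_ih_i)^2=c\kappa s^2$. Also, $|e'|^2\le\sum_ip_ia_i^4\le s^{-2}$. Thus $\lambda_{\max}(H)\ge c\kappa s^2-|b|/s$, and one of $|b|$ and $\lambda_{\max}(H)$ is at least $c\kappa s^3/2$. ∎

**The examples are multiscale.** In (5), let $a=\frac12\mathbb E\tanh'(z)$. By Gaussian integration by parts, $\tau-a\xi$ is uncorrelated with $\xi$. Hence $\mathrm{Cov}(\tau)\succeq a^2\mathrm{Cov}(\xi)$, and it suffices to check (4) for $\xi$.

*Cascade.* For every block $B$, we have $\mathrm{Cov}(\xi)\succeq c_B^2\mathbf 1_B\mathbf 1_B^\top$. We take $h=\mathbf 1_B$. If $\max_ip_i\ge\frac13$, let $B$ be the heaviest singleton. Otherwise, descend from the root into the heavier child until the mass is at most $\frac23$. The mass is then at least $\frac13$, so $\mathrm{Var}_p(h)\ge\frac29$.

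*Free field.* By Fourier expansion, the diagonal entries of $(\mathsf L+I/d)^{-1}$ are $O(\log d)$. Cauchy–Schwarz then gives
$$
\mathrm{Cov}(\xi)\succeq\frac{c}{\log d}\cdot\frac{hh^\top}{h^\top(\mathsf L+I/d)h}.
$$
So we need an $h$ with bounded Dirichlet energy. Let $k$ be the smallest integer radius of an $\ell^\infty$-ball of mass at least $\frac1{50}$.

If $k=0$, take the indicator of the heaviest site. If $k\ge1$, the concentric ball of radius $2k$ is covered by 25 balls of radius $k-1$, so it has mass at most $\frac12$. Let $h$ equal one on the small ball, vanish outside the large ball, and be $1/k$-Lipschitz. Its energy is $O(1)$, and $\mathrm{Var}_p(h)\ge\frac1{100}$.

### A.6 Proof of Theorem 2

**Part (a).** Put $T=L^3$, so that $\delta=T^{-6}$. Divide time into epochs of $\lceil dT^7\rceil$ steps. With probability at least $1-d^{-2}$, the conclusions of Lemma 7 hold in every epoch that starts before time $d^3$.

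By Lemma 8, we can choose $D_0=c\kappa\zeta$ so that $D\le3D_0$ implies $m\le\zeta$. Note that $T^{-4}\le D_0$. Whenever $D\ge D_0$, the same lemma gives

$$
\max\{|b|,\lambda_{\max}(H)\}\ge c\kappa(\kappa\zeta)^{3/2}\ge20T^{-1}\log d .
$$

So an epoch that starts with $D\ge D_0$ lowers $D$ by at least $T^{-4}$. During any epoch, $D$ exceeds its starting value by at most $T^{-4}$.

Since $D$ is bounded, one of the first $CT^4$ epochs starts with $D<D_0$. By induction, every later epoch starts with $D\le2D_0$, and $D\le3D_0$ at all later times. The number of steps needed is at most $CdT^{11}\le n_0$. ∎

**Part (b).** W.o.p. each neuron makes between $n_0$ and $d^3$ updates. By (a) and a union bound, with probability $1-o(1)$ every neuron ends with $m\le\zeta$. By transitivity, a given neuron ends near $\pm u_i$ with probability at least $1/(2d)$.

The difficulty is that the neurons share their data, so they might all choose the same few directions. We show that each direction keeps probability $c/d$ *conditionally on the data*. We work with the truncated chain and fix $i$.

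*A Harnack inequality.* Define $f(w)=d^{-2}$ for $w_i^2\le\frac12$ and $f(w)=1$ for $w_i^2\ge\frac34$, with $\log f$ linear in $w_i^2$ in between. Then $\log f$ is $O(\log d)$-Lipschitz. For a neuron trained with dropout, let

$$
V_t(w)=\mathbb E[f(w_n)\mid w_t=w].
$$

Fix the number of remaining updates. Apply Lemma 6 to the functions $f$ and $(1-o(1))f$ of the endpoint. Because $f\ge d^{-2}$, negligible errors can be absorbed, including those due to truncation. Averaging over the number of updates gives

$$
V_t(\tilde w)\ge\tfrac14V_t(w)\qquad\text{whenever }|w-\tilde w|=O(\eta\sqrt d).
$$

By (8), all possible successors $w_+$ of a point $w$ are this close to each other. The ratio $Y=V_{t+1}(w_+)/V_t(w)$ therefore lies in $[\frac14,4]$, and it has mean one. Write $Y_1$ for its value when the neuron is updated. When the neuron is dropped, $Y$ does not depend on the sample. In particular,

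$$
\mathrm{Var}(Y)\ge\rho\,\mathrm{Var}(Y_1). \tag{13}
$$

*A supermartingale.* Let $\mu_t$ be the law of one neuron at time $t$, given the first $t$ samples. Put $\lambda=1/\log d$, $k=\lceil3\log d\rceil$, and

$$
M_t=\int V_t^{1+\lambda}\,d\mu_t,\qquad d\pi_t=\frac{V_t^{1+\lambda}\,d\mu_t}{M_t},\qquad v_t=\int\mathrm{Var}(Y)\,d\pi_t\le16 .
$$

Given the first $t$ samples,

$$
\frac{M_{t+1}}{M_t}=a_t+\rho\,(S-\mathbb ES),\qquad a_t=\int\mathbb EY^{1+\lambda}\,d\pi_t,\qquad S=\int Y_1^{1+\lambda}\,d\pi_t .
$$

On $[\frac14,4]$, the function $y^{1+\lambda}$ is Lipschitz, with second derivative at least $\lambda/4$. Hence $a_t\ge1+\lambda v_t/8$. Jensen's inequality and (13) give $\rho^2\mathrm{Var}(S)\le C\rho v_t$.

The variable $S$ is bounded, and $k\rho=o(\lambda)$. A second-order expansion therefore gives

$$
\mathbb E\Big[\Big(\frac{M_{t+1}}{M_t}\Big)^{-k}\Big]\le a_t^{-k}\big(1+Ck^2\rho v_t\big)\le\exp\big(-ck\lambda v_t+Ck^2\rho v_t\big)\le1 .
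$$

So $M_t^{-k}$ is a supermartingale, and $\mathbb P(M_n\le M_0/e)\le e^{-k}\le d^{-3}$.

*Conclusion.* By Jensen's inequality,
$$
M_0\ge(\mathbb Ef(w_n))^{1+\lambda}\ge(2d)^{-1-\lambda}\ge c/d .
$$
On the other hand, $M_n\le\mu_n(w_i^2>\frac12)+d^{-2}$. With probability at least $1-d^{-2}$ over the data, we thus have $\mu_n(w_i^2>\frac12)\ge c'/d$ for all $i$ simultaneously.

Given the data, the neurons are independent with law $\mu_n$. For large $C$, with probability $1-o(1)$, the $\lceil Cd\log d\rceil$ neurons hit all $d$ sets $\{w_i^2>\frac12\}$. Finally, a neuron with $w_i^2>\frac12$ and $m\le\zeta$ has $w_i^2\ge1-\zeta$. ∎

### A.7 Proof of Proposition 3

If $\delta<d^{-4}$, the truncated chain moves by $o(d^{-1/2})$ in $d^3$ steps, and the claim follows from concentration at initialisation. Assume therefore that $\delta\ge d^{-4}$.

Put $\ell=20\log d$ and $a=\chi\ell^2/d$. Stop the truncated chain when $\max_i|w_i|>\ell/\sqrt d$.

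We have $b_i=w_i(f_i-\sum_jp_jf_j)$, where $f_i=\mathrm{Cov}(\psi'(p\cdot\tau),\tau_i)$. For smooth functions $A,B$ of $\xi$, Gaussian interpolation gives

$$
|\mathrm{Cov}(A,B)|\le\sum_{j,k}|\mathrm{Cov}(\xi_j,\xi_k)|\,\|\partial_jA\|_\infty\|\partial_kB\|_\infty .
$$

Hence $|f_i|\le C\chi\max_jp_j$. Before the stopping time, this yields $|b_i|\le Ca|w_i|$.

Fix $i$ and let $\alpha=\sqrt d\,w_i$. On $\mathcal E$, the update is $\alpha_+=(1-\nu)(\alpha+\sqrt{\eta\delta}\,g_i)$, with $\nu$ as in Appendix A.3. Here $g_i$ is sub-Gaussian and $\nu\le C\eta\delta$. The Gaussian class alone ensures that $\mathbb E[\nu\mathbf 1_{\mathcal E}]\ge c\eta\delta$. The increment $X$ of $\alpha$ therefore satisfies

$$
\mathbb EX=\eta\sqrt d\,b_i-\alpha\,\mathbb E[\nu\mathbf 1_{\mathcal E}]+O(\eta\delta),\qquad \mathbb E[X^2e^{|X|}]\le C\eta\delta .
$$

By Taylor's theorem,

$$
\mathbb E\cosh\alpha_+\le\cosh\alpha+\eta(Ca-c\delta)\,\alpha\sinh\alpha+C\eta\delta\cosh\alpha .
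$$

We use three elementary bounds:

- $C\cosh\alpha\le\frac c2\alpha\sinh\alpha+C'$;
- $\delta(Ca-c\delta/2)\le C'a^2$ for every $\delta$;
- $\alpha\sinh\alpha\le\ell\cosh\alpha$ before the stopping time.

Together they give an estimate that no longer involves the step size:

$$
\mathbb E\cosh\alpha_+\le\big(1+C\ell a^2/d\big)\cosh\alpha+C/d .
$$

Initially $\mathbb E\cosh\alpha\le C$. For $n\le cd/a^2$, the stopped process thus satisfies $\mathbb E\cosh\alpha\le Cd^2e^{\ell/2}$ at time $n$. By Markov's inequality, coordinate $i$ causes the stop with probability at most $Cd^2e^{-\ell/2}=Cd^{-8}$. A union bound over $i$ completes the proof. ∎
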